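# TREE EMBEDDINGS OF SERVICE COST AND k-FACILITY ALLOCATION WITH NONUNIFORM DOWNTIMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random trees approximate the distances of an $n$-point metric only within a factor $\Theta(\log n)$. We show that they approximate its *service cost* within a constant. Given weighted cities with a common connection requirement, we sample in polynomial time a cost function on a tree that is at least the service cost of every facility set, and in expectation at most 10.9 times that cost. The tree does not depend on the opening costs, on the constraints, or on the way facilities fail.

This gives a randomized 11-approximation for $k$-facility allocation when facilities fail independently with arbitrary individual probabilities and each city pays its expected total distance to the $r$ nearest working facilities, for any fixed $r$. The bound $k$ and an additional knapsack budget are never violated. For $r=1$ this is the reliable $k$-median problem with site-dependent failure probabilities, for which, to our knowledge, no constant ratio was known. Under the bound $k$, the same ratio holds when each city pays the radius within which it attains a common usability target.

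For unequal requirements with integer demands and demand-weighted total $N$, we obtain distortion $O((\log\log N)^3)$, and we prove a lower bound of $\Omega(\log\log N)$ for trees over the sites. The upper bound also gives an $O((\log\log N)^3)$-approximation for the radius objective with arbitrary usability targets and total demand $N$.

**Key words.** approximation algorithms, facility location, $k$-median problem, fault tolerance, tree embeddings

**AMS subject classifications.** 68W25, 68W20, 90B80

## 1. Introduction

In *fault tolerant facility allocation* (FTFA), studied by Shen and Xu [21], a site may hold several facilities and every city must be connected to a prescribed number of them. In its $k$-facility version (FTKFA), at most $k$ facilities are opened. Counting connections measures reliability only if all facilities are equally reliable, and Shen and Xu close their paper by asking what can be done when downtimes are nonuniform. We study this question under a hard bound on the number of facilities.

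Let $\mathcal F$ be a set of $n_f$ candidate facilities and $\mathcal C$ a set of $n_c$ cities, and let $n=\max\{n_f,n_c\}$. Distances on $\mathcal F\cup\mathcal C$ are symmetric and obey the triangle inequality. A *site* is a maximal set of candidates at distance zero from one another. An unlimited site is represented by $k$ candidates, so for such sites our running times are polynomial in $k$ rather than in $\log k$. We write $B(j,t)$ for the set of candidates within distance $t$ of $j$.

Facility $i$ has an opening cost $f_i$, a weight $w_i$, and a downtime $\sigma_i\in[0,1]$. City $j$ has a demand $d_j>0$, an integer requirement $r_j\ge1$, and a penalty $\pi_j$ that it may pay in place of any connection. All data are nonnegative rationals, and $R=\max_j r_j$. For $A\subseteq\mathcal F$, let $c_j^p(A)$ be the distance from $j$ to the $p$th nearest member of $A$, or $\infty$ if $|A|<p$. The *service cost* of $A$ is

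$$\operatorname{cost}(A)=\sum_{j\in\mathcal C}d_j\sum_{p=1}^{r_j}\min\{\pi_j,c_j^p(A)\}.\tag{1.1}$$

Let $\Omega$ be the random set of working facilities, which omits each $i$ independently with probability $\sigma_i$. The *reliable $k$-facility allocation* problem (RKFA) is

$$\begin{array}{ll}\text{minimize}&f(S)+\mathbb E[\operatorname{cost}(S\cap\Omega)]\\ \text{subject to}&S\subseteq\mathcal F,\quad |S|\le k,\quad w(S)\le W.\end{array}\tag{1.2}$$

With zero downtimes, zero weights, and large penalties, this is FTKFA. With $r_j=1$, it contains the reliable $k$-median and reliable fixed-charge location problems.

Our second problem uses the two notions of usability in [21, section 5.2]. Let $g(A)=\sum_{i\in A}(1-\sigma_i)$ in the deterministic model and $g(A)=1-\prod_{i\in A}\sigma_i$ in the stochastic model. City $j$ has a target $\mu_j$, and its *usability radius* $\rho_j(S)$ is the least $t\ge0$ with $g(S\cap B(j,t))\ge\mu_j$. The *usability $k$-facility allocation* problem (UKFA) is

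$$\begin{array}{ll}\text{minimize}&f(S)+\sum_{j\in\mathcal C}d_j\rho_j(S)\\ \text{subject to}&S\subseteq\mathcal F,\quad |S|\le k,\quad g(S)\ge\max_j\mu_j.\end{array}\tag{1.3}$$

Unequal downtimes make these problems behave like knapsack problems nested at all distance scales. Dynamic programming handles such nesting on a tree, so we ask how much is lost in passing to one. Recall that a family of sets is *laminar* if any two of its members are disjoint or nested.

DEFINITION 1.1. *A* tree cost *is a function $\Phi(A)=\sum_{X\in\mathcal L}\varphi_X(|A\cap X|)$, where $\mathcal L$ is a laminar family of unions of sites, possibly including the empty set, and each $\varphi_X$ is nonnegative and nonincreasing. A* tree embedding *of the service cost with* distortion *$\gamma$ is a random tree cost such that, for every $A\subseteq\mathcal F$,*

$$\operatorname{cost}(A)\le\Phi(A)\ \text{ always},\qquad \mathbb E[\Phi(A)]\le\gamma\operatorname{cost}(A).$$

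### 1.1. Related work

Without failures, metric facility location and $k$-median have recently been approximated up to their hardness thresholds, about 1.463 and $1+2/e$ [16, 19]. Constant ratios for fault tolerant location and allocation appear in [6, 20, 24]. Fault tolerant $k$-median with unequal requirements has a 93-approximation [15]. Knapsack median has a $(6.387+\varepsilon)$-approximation [14], and its fault tolerant version with a common requirement has a constant ratio [10]. In these problems all open facilities contribute equally toward a requirement.

Location under random failures goes back at least to Drezner [11] and was developed by Snyder and Daskin [23]. Site-dependent probabilities are treated by Berman, Krass, and Menezes [5] and by Cui, Ouyang, and Shen [9], through structural results, exact methods, and heuristics. Shen, Zhan, and Zhang [22] give a 4-approximation for the fixed-charge problem when all failure probabilities are equal. We know of no earlier constant ratio for (1.2) with arbitrary probabilities, even when $r_j=1$.

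The general route to trees is the probabilistic embedding of Bartal [4], whose optimal distortion is $\Theta(\log n)$ [12]. Combined with our dynamic program, it would give ratio $O(\log n)$ for (1.2) with fixed $R$. Mendel and Naor [18] extend this route to monotone clustering objectives with a polylogarithmic loss.

The closest constant-loss techniques concern center problems with outliers. Chakrabarty and Negahbani [7] reduce such problems to instances made of disjoint balls. Bajpai et al. [3] filter the cities separately at each scale, connect the scales into a forest, and run a dynamic program inside a cutting-plane method. Their forest is built from a fractional solution of the problem at hand. Anegg, Vargas Koch, and Zenklusen [2] construct partitions that are independent of the constraints, for a single radius.

### 1.2. Our technique

The logarithmic lower bound applies when distances between individual points must be preserved. We let the cities exchange demand instead.

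The service cost is a weighted sum of terms, one for each ball around a city. At each scale we repeatedly choose a remaining ball with probability proportional to its weight. The chosen ball takes over the weight of all remaining balls that conflict with it. Conflict is symmetric, so the expected weight passed from one ball to another equals the expected weight passed back. The chosen balls are therefore disjoint, and yet *every ball keeps its weight in expectation*. We obtain a laminar family by enlarging each ball to contain the sets of smaller scales that it meets.

The selection rule is a weighted form of the pivot rule of Ailon, Charikar, and Newman [1]. The randomly shifted geometric radii are used as in [17]. For unequal requirements we add ball carving with exponential radii [4]. We then pass from weighted averages to a distribution over trees as in [8], using the update rule of Garg and Könemann [13].

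### 1.3. Our results

When the cities have a common requirement, the service cost has a tree embedding with distortion 10.9 in every metric (Theorem 2.4). The same random tree works for every joint distribution of failures and every family of feasible solutions. Each such problem thus reduces to its tree version with constant loss.

For RKFA with a fixed common requirement, and for UKFA with a common target, we obtain a feasible solution of expected cost at most $(1+\varepsilon)F_{SOL}+11\,C_{SOL}$. Here $F_{SOL}$ is the opening cost and $C_{SOL}$ the remaining cost of any feasible solution (Theorem 3.3).

For unequal requirements and integer demands, let $N=\sum_jd_jr_j$. The best distortion lies between $\Omega(\log\log N)$ and $O((\log\log N)^3)$ (Theorems 4.3 and 4.5). The construction gives a constant ratio for RKFA for every fixed $R$. It also gives ratio $O((\log\log N)^3)$ for UKFA with arbitrary targets, where now $N=\sum_jd_j$ (Corollary 4.4).

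Our objectives charge a city for the connections it uses, or for its longest connection. The formulation in [21] charges it for all connections it establishes. We obtain only a weaker bound for that objective, in section 5.2.

Section 2 constructs the embedding, and section 3 solves the problems on trees. Section 4 treats unequal requirements and targets. Section 5 discusses limits and open problems.

## 2. Constant-distortion embedding

### 2.1. Problem formulation

Call $q:2^{\mathcal F}\to\mathbb R_{\ge0}$ a *shortage function* if $q(A)\ge q(A')$ whenever $A\subseteq A'$. Define

$$\operatorname{cost}_q(A)=\sum_{j\in\mathcal C}d_j\int_0^{\pi_j}q(A\cap B(j,t))\,dt.\tag{2.1}$$

We use three choices of $q$.

1. If all requirements equal $r$, then $q(A)=\max\{r-|A|,0\}$ gives (1.1). Indeed, $q(A\cap B(j,t))$ counts the indices $p\le r$ with $c_j^p(A)>t$.
2. The choice $q(A)=\sum_{p=1}^r\Pr[|A\cap\Omega|<p]$ gives $\mathbb E[\operatorname{cost}(A\cap\Omega)]$, whatever the distribution of $\Omega$.
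3. Suppose all targets equal $\mu$, and set every $\pi_j$ to the largest distance. Then $q(A)=\mathbf 1[g(A)<\mu]$ gives $\sum_jd_j\rho_j(A)$ for every $A$ feasible in (1.3).

A laminar family $\mathcal L$ with weights $\lambda_X\ge0$ defines

$$\Phi_q(A)=\sum_{X\in\mathcal L}\lambda_X\,q(A\cap X).\tag{2.2}$$

We will construct $(\mathcal L,\lambda)$ without reference to $q$.

### 2.2. The algorithm

Let $\delta$ be the least positive distance between a city and a facility, or 1 if there is none. Draw $\xi$ uniformly from $[0,1)$ and round it up to a multiple $\xi'$ of $1/256$. Let $\theta$ be $4^{\xi'}$ rounded up to a multiple of $1/1000$. Then $\theta$ is rational and $4^\xi\le\theta\le1.007\cdot4^\xi$. The radii are

$$t_0=0,\qquad t_s=\delta\theta\,4^{s-1}\quad(s\ge1).$$

The weight of city $j$ in phase $s$ is

$$a_j^s=d_j\bigl(\min\{\pi_j,5t_{s+1}\}-\min\{\pi_j,5t_s\}\bigr).\tag{2.3}$$

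The algorithm maintains a partition of $\mathcal F$ into *blocks*.

**ALGORITHM 1. Tree embedding.**

(1) Let the blocks be the sites, and set $\mathcal L\leftarrow\emptyset$.

(2) For $s=0,1,\dots$, while $5t_s<\max_j\pi_j$:

- (a) For each city $j$, let $X_j^s$ be the union of the blocks that meet $B(j,t_s)$. Cities $j$ and $v$ *conflict* if $j=v$ or $X_j^s\cap X_v^s\ne\emptyset$.
- (b) Set $U\leftarrow\{j:a_j^s>0\}$, and set $\lambda_j^s\leftarrow0$ for all $j$.
- (c) While $U\neq\emptyset$, choose a *pivot* $v\in U$ with probability proportional to $a_v^s$. Assign to $v$ every city of $U$ that conflicts with it, and remove these cities from $U$. Let $\lambda_v^s$ be their total weight, and add $X_v^s$ to $\mathcal L$ with weight $\lambda_v^s$.
- (d) For each pivot $v$ of this phase, merge the blocks inside $X_v^s$ into one block.

(3) Output $\mathcal L$, adding up the weights of equal sets.

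### 2.3. Analysis

For $x\ge\delta$, let $\hat x$ be the least radius $t_s$ that is at least $x$.

LEMMA 2.1. *For every $x\ge\delta$, we have $\mathbb E[5\hat x]\le10.9\,x$.*

*Proof.* Take the least integer $z$ with $\delta4^{\xi+z}\ge x$. Then $z\ge0$, and $\delta4^{\xi+z}=x4^u$ with $u$ uniform in $[0,1)$. Since $x\le t_{z+1}\le1.007\,x4^u$, we get $\mathbb E[5\hat x]\le5\cdot1.007\cdot(3/\ln4)\,x<10.9\,x$. ∎

LEMMA 2.2. *The family $\mathcal L$ is laminar. If $j$ is assigned to $v$ in phase $s$, then*

$$B(v,t_s)\subseteq X_v^s\subseteq B(j,5t_s).$$

*Proof.* Pivots of the same phase do not conflict, so their sets are disjoint. From the end of its phase onward, each nonempty chosen set lies inside a block, and later sets are unions of blocks. Hence $\mathcal L$ is laminar.

We claim that every block has diameter at most $t_s$ at the start of phase $s$. This holds for $s=0$. If it holds for $s$, then $X_v^s\subseteq B(v,2t_s)$, so each new block has diameter at most $4t_s\le t_{s+1}$. This proves the claim.

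If $j\ne v$ is assigned to $v$, some block meets both $B(j,t_s)$ and $B(v,t_s)$. Thus $j$ is within $3t_s$ of $v$. Together with $X_v^s\subseteq B(v,2t_s)$, this gives the second inclusion, which also holds for $j=v$. The first inclusion holds by definition. ∎

The next lemma says that the exchange of demand is unbiased.

LEMMA 2.3. *Conditioned on $\theta$ and on the phases before $s$, we have $\mathbb E[\lambda_v^s]=a_v^s$ for every city $v$.*

*Proof.* The conditioning fixes the weights and the conflict relation. Omit the index $s$, and assume $a_v>0$, since otherwise $\lambda_v=0$. During step (c), let $Z=a_v$ while $v\in U$, and let $Z=\lambda_v$ after $v$ leaves $U$.

Consider an iteration that starts with $v\in U$, and let $D\subseteq U$ be the set of cities that conflict with $v$. If $v$ is chosen, $Z$ becomes $a(D)$. If another city of $D$ is chosen, then $v$ is assigned to it, because conflict is symmetric, and $Z$ becomes 0. Otherwise $Z$ does not change. The expected new value is

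$$\frac{a_v}{a(U)}\,a(D)+\Bigl(1-\frac{a(D)}{a(U)}\Bigr)a_v=a_v.$$

So $Z$ is a martingale. It starts at $a_v$ and equals $\lambda_v$ after at most $n_c$ iterations. ∎

THEOREM 2.4. *For every shortage function $q$ and every $A\subseteq\mathcal F$, the output of Algorithm 1 satisfies*

$$\operatorname{cost}_q(A)\le\Phi_q(A)\ \text{ always},\qquad\mathbb E[\Phi_q(A)]\le10.9\operatorname{cost}_q(A).$$

*In particular, the service cost of cities with a common requirement has a tree embedding with distortion 10.9.*

*Proof.* Suppose $a_j^s>0$ and $j$ is assigned to $v$ in phase $s$. By Lemma 2.2, $q(A\cap B(j,t))\le q(A\cap X_v^s)$ for $t\ge5t_s$. The part of city $j$'s term in (2.1) with $5t_s\le t<5t_{s+1}$ is therefore at most $a_j^s\,q(A\cap X_v^s)$. If $a_j^s=0$, that part is zero. Summing over $j$ and $s$ proves the first inequality.

For the second, the inclusion $B(v,t_s)\subseteq X_v^s$ gives

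$$\Phi_q(A)\le\sum_{s,v}\lambda_v^s\,q(A\cap B(v,t_s)).$$

Once $\theta$ is fixed, only the weights on the right are random. By Lemma 2.3,

$$\mathbb E[\Phi_q(A)\mid\theta]\le\sum_j\sum_sa_j^s\,q(A\cap B(j,t_s)).\tag{2.4}$$

Fix $j$. The function $t\mapsto q(A\cap B(j,t))$ is a nonnegative, nonincreasing, right-continuous step function. It can be written as $\sum_x\nu_x\mathbf 1[t<x]$ with $\nu_x\ge0$, where $x$ ranges over $\infty$ and the positive distances from $j$ to facilities. The term of $j$ in (2.1) is then $d_j\sum_x\nu_x\min\{\pi_j,x\}$.

By (2.3), the sum of $a_j^s$ over the phases with $t_s<x$ telescopes to $d_j\min\{\pi_j,5\hat x\}$, where $\hat\infty=\infty$. So the term of $j$ in (2.4) is $d_j\sum_x\nu_x\min\{\pi_j,5\hat x\}$. Finally, Lemma 2.1 gives

$$\mathbb E[\min\{\pi_j,5\hat x\}]\le\min\{\pi_j,10.9x\}\le10.9\min\{\pi_j,x\}.$$

Summing over $x$ and $j$ completes the proof. ∎

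COROLLARY 2.5. *Let $\mathcal S$ be any family of facility sets, $f$ any nonnegative function on $\mathcal S$, and $q$ any shortage function. Run Algorithm 1, and let $S$ minimize $f+\Phi_q$ over $\mathcal S$ within a factor $\alpha$. Then for every $S^*\in\mathcal S$,*

$$\mathbb E[f(S)+\operatorname{cost}_q(S)]\le\alpha\bigl(f(S^*)+10.9\operatorname{cost}_q(S^*)\bigr).$$

*Proof.* We have $f(S)+\operatorname{cost}_q(S)\le f(S)+\Phi_q(S)\le\alpha(f(S^*)+\Phi_q(S^*))$. Take expectations. ∎

In each phase we list, for every block, the cities whose balls meet it. Each list is scanned for at most one pivot, since the pivots' sets are disjoint. This gives the running time.

LEMMA 2.6. *Algorithm 1 has $O(\log(2+\max_j\pi_j/\delta))$ phases, each taking $O(n^2)$ operations.*

## 3. Bifactor approximation

### 3.1. The algorithm

It remains to solve the tree versions of (1.2) and (1.3). With section 4 in mind, we allow several requirements or targets at each set. Under the constraints of (1.2) and (1.3), respectively, the objectives are

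$$f(S)+\sum_{X\in\mathcal L}\sum_{p=1}^R\lambda_{X,p}\Pr[|S\cap X\cap\Omega|<p],\tag{3.1}$$

$$f(S)+\sum_{X\in\mathcal L}\sum_{j\in\mathcal C}\lambda_{X,j}\mathbf 1[g(S\cap X)<\mu_j],\tag{3.2}$$

with nonnegative rational coefficients. The terms with $X=\emptyset$ are nonnegative constants and can be ignored.

Extend the nonempty members of $\mathcal L$ to a binary tree with root $\mathcal F$ and singleton leaves. For a node $X$ and $S\subseteq X$, let $V_X(S)$ be $f(S)$ plus the terms of the nodes contained in $X$. Let $P_l(S)=\Pr[|S\cap\Omega|=l]$. The *statistics* of $S$ are $V_X,P_0,\dots,P_{R-1}$ for (3.1), and $V_X$ alone for (3.2).

Let $0<\varepsilon\le1$ and $\eta=\varepsilon/(2n_f)$. Two subsets of $X$ are *similar* if they have the same size and each statistic either vanishes for both or lies for both in the same interval $[(1+\eta)^z,(1+\eta)^{z+1})$, $z\in\mathbb Z$.

**ALGORITHM 2. Allocation on a tree.**

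(1) At each leaf $\{i\}$, keep the sets $\emptyset$ and $\{i\}$.

(2) At each internal node, from the bottom up:

- (a) Form all unions of a set kept at one child and a set kept at the other.
- (b) Keep one union from each similarity class: one of least weight $w$ for (3.1), or one of greatest usability $g$ for (3.2).

(3) Output the cheapest feasible set kept at the root.

### 3.2. Analysis

LEMMA 3.1. *For every node $X$ and every $S\subseteq X$, some set $S'$ kept at $X$ has $|S'|=|S|$ and has each statistic at most $(1+\eta)^{|X|-1}$ times that of $S$. In addition, $w(S')\le w(S)$ in the case of (3.1), and $g(S')\ge g(S)$ in the case of (3.2).*

*Proof.* This is clear at a leaf. Let $X$ have children $X_1,X_2$, and put $S_h=S\cap X_h$. Let $S''=S_1'\cup S_2'$ be the union of the sets given by induction. It has the same size as $S$.

For (3.1), we have $w(S'')\le w(S)$, and independence gives

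$$P_l(S)=\sum_{a=0}^lP_a(S_1)P_{l-a}(S_2),$$

$$V_X(S)=V_{X_1}(S_1)+V_{X_2}(S_2)+\sum_p\lambda_{X,p}\sum_{l<p}P_l(S).$$

The same identities hold for $S''$. All coefficients are nonnegative, so each statistic of $S''$ is at most $(1+\eta)^{|X|-2}$ times that of $S$.

For (3.2), the usability of a disjoint union is a nondecreasing function of the usabilities of its two parts. Hence $g(S'')\ge g(S)$. The terms at $X$ are thus no larger for $S''$ than for $S$, and the same bound on $V_X$ follows.

In both cases, replacing $S''$ by the set kept from its class loses at most one more factor $1+\eta$ and preserves the other assertions. ∎

Let $I$ be the encoding length of the tree instance. Every nonzero statistic lies between $2^{-\operatorname{poly}(I)}$ and $2^{\operatorname{poly}(I)}$, so it falls in one of $\operatorname{poly}(I)/\varepsilon$ intervals. Also $(1+\eta)^{n_f}\le1+\varepsilon$. Applying Lemma 3.1 at the root to an optimal solution proves the following.

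LEMMA 3.2. *On a feasible instance, Algorithm 2 returns a feasible $(1+\varepsilon)$-approximate solution. Its running time is $(I/\varepsilon)^{O(R)}$ for (3.1) and $(I/\varepsilon)^{O(1)}$ for (3.2).*

THEOREM 3.3. *Consider RKFA with a fixed common requirement $r$, or UKFA with a common target, with arbitrary downtimes. For every $\varepsilon>0$, a randomized algorithm running in time polynomial in the input size and $1/\varepsilon$ finds a feasible solution whenever one exists. Its expected cost is at most*

$$(1+\varepsilon)F_{SOL}+11\,C_{SOL}$$

*for every feasible solution $SOL$.*

*Proof.* For the second and third shortage functions of section 2.1, $f+\Phi_q$ has the form (3.1) and (3.2), respectively. Apply Lemma 3.2 with accuracy $\min\{\varepsilon,0.009\}$, and then Corollary 2.5. Note that $10.9\cdot1.009<11$. ∎

*Remark 3.4.* The result for RKFA also allows each site to suffer an independent outage that disables all its facilities, as in a data center. Make every site a node of the binary tree. At a site with outage probability $\sigma$, replace $P_l$ by $(1-\sigma)P_l+\sigma\mathbf 1[l=0]$ before evaluating the site's terms. The coefficients are nonnegative, so Lemma 3.1 still holds.

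## 4. Nonuniform requirements and targets

Cities with different requirements cannot exchange demand freely. We first show that they can be divided into few ordered classes, and then build one tree that serves all the classes.

We treat both problems together. A *request* $j$ has a location, a positive integer demand $d_j$, a penalty $\pi_j$, and a threshold $\mu_j$. For any nondecreasing set function $g$, define $\rho_j(A)$ as in section 1, with value $\infty$ if the threshold is never reached. Put

$$\operatorname{cost}^g(A)=\sum_jd_j\min\{\pi_j,\rho_j(A)\}.\tag{4.1}$$

This covers (1.3), with penalties equal to the largest distance. It also covers (1.1): take $g(A)=|A|$ and replace city $j$ by requests with thresholds $1,\dots,r_j$, where the requirements are given in unary.

Let $N$ be the total demand of the requests and $M$ the number of distinct thresholds. Set

$$L=\max\bigl\{2,\ \min\{M,\lceil\log_2N\rceil+1\}\bigr\}.$$

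Scale the instance so that all positive distances and penalties are at least 1. An *item* is a pair $e=(j,t)$ with $t\in\{0,1,2,4,\dots\}$ and $t<\pi_j$. We call $j$ its center and $t$ its radius.

### 4.1. A tree for several classes

LEMMA 4.1. *Suppose the items of each radius are divided into at most $L$ classes, each linearly ordered. There is a random laminar family $\mathcal L$ of unions of sites with the following property. Each item $e=(j,t)$ receives an item $e'=(j',t)$ of its class that is no later than $e$, a set $X_e\in\mathcal L$, and a number $D_e\ge0$, such that*

$$B(j',t)\subseteq X_e\subseteq B(j,D_e),\qquad\mathbb E[D_e]\le\Gamma t,\qquad\Gamma=O(\log^3L).$$

*Proof.* We work with balls in $\mathcal F\cup\mathcal C$ and intersect all sets with $\mathcal F$ at the end. Choose an integer $m=O(\log L)$ such that $K=2mL$ satisfies

$$2^m\ge128K^2\ln(2K+1).\tag{4.2}$$

The initial blocks are the classes of points at distance zero. Put them in $\mathcal L$. They serve the items of radius zero, with $e'=e$ and $D_e=0$.

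*Construction.* We run rounds with $\Delta=1,2^m,2^{2m},\dots$. At the start of a round, all blocks have diameter at most $\Delta$. An item of radius $t$ is *new* in the round if $\Delta<t\le2^m\Delta$, and *old* if $2^{-m}\Delta<t\le\Delta$. These items form at most $K$ classes.

Do the following independently for each scale $T=4\Delta,8\Delta,\dots,2^m\Delta$. Scan each of these classes in order, and keep an item if its center is farther than $T$ from the centers already kept in that class. Each item $e$ then has a kept item $e_T$ of its class, no later than $e$, whose center is within $T$ of its own. Any ball of radius $T/2$ contains the centers of at most $K$ kept items.

Each kept item independently draws a number $\varrho\in[T/8,T/4]$ with density proportional to $\exp(-\beta\varrho)$, where $\beta=8\ln(2K+1)/T$. On this interval the density at $x$ equals

$$\beta\Bigl(\Pr[\varrho\ge x]+\frac1{2K}\Bigr).\tag{4.3}$$

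At the top scale $T=2^m\Delta$ only, we condition $\varrho$ to avoid $[x-2\Delta,x+2\Delta)$ for every distance $x\le T/2$ from the item's center to the center of a kept item. By (4.2) and (4.3), the excluded event has probability at most $K\cdot4\Delta\cdot2\beta\le1/(2K)$.

In a fixed order, each kept item forms a *cluster* from all blocks not yet taken at this scale that meet the ball of radius $\varrho$ around its center. A cluster has diameter at most $T/2+2\Delta\le T$. The clusters, together with one part made of all remaining blocks, form a partition $Q_T$.

For every $T$, add to $\mathcal L$ those cells of the common refinement of $Q_T,Q_{2T},\dots,Q_{2^m\Delta}$ that lie in a cluster of $Q_T$. These refinements form a chain, and their cells are unions of blocks, so $\mathcal L$ stays laminar. Its maximal members are the blocks of the next round. They have diameter at most $2^m\Delta$.

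*Probability of a split.* Condition on the earlier rounds. Let $Y$ be a union of blocks inside a ball of radius $\tau$ around a point $v$. We claim that

$$\Pr[Q_T\text{ splits }Y]\le8\beta\tau.\tag{4.4}$$

This is trivial if $\tau>T/4$. Otherwise only kept items centered within $T/2$ of $v$ can take a block of $Y$, and there are at most $K$ of them. An item at distance $x$ from $v$ reaches no block of $Y$ if $\varrho<x-\tau$, and reaches all of them if $\varrho\ge x+\tau$. So $Y$ is split only if the first item with $\varrho\ge x-\tau$ has $\varrho<x+\tau$.

The conditioning at the top scale at most doubles a probability, and lowers it by at most $1/(2K)$. Thus, at every scale, (4.3) implies for the actual distribution of $\varrho$ that

$$\Pr[x-\tau\le\varrho<x+\tau]\le4\beta\tau\bigl(\Pr[\varrho\ge x-\tau]+1/K\bigr).$$

Multiply by the probability that no earlier item satisfies its inequality $\varrho\ge x-\tau$, and sum over the items. Each of the two terms in parentheses contributes at most 1 in total. This proves (4.4).

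*Serving the items.* For a new or old item $e$ of radius $t$, let $Y$ be the union of the blocks that meet the ball of $e_T$. It lies in a ball of radius $\tau=t+\Delta$. Say that $e$ *succeeds* at scale $T$ if none of $Q_T,\dots,Q_{2^m\Delta}$ splits $Y$.

The center of $e_T$ always belongs to a cluster of $Q_T$. So on success, $Y$ lies in a member of $\mathcal L$ of diameter at most $T$, all of which is within $2T$ of the center of $e$. At the first success of $e$, we take this member as $X_e$ and set $e'=e_T$ and $D_e=2T$.

Put $\ell=128\ln(2K+1)$. Summing (4.4) over the scales from $T$ upward shows that $e$ fails at $T$ with probability at most $\ell\tau/T$. Let $Z$ be $2T$ for the first successful scale of the round, or 0 if there is none. Then

$$\mathbb E[Z]\le8\Delta+\sum_{T\ge8\Delta}2T\cdot\frac{\ell\tau}{T/2}\le12m\ell\tau.\tag{4.5}$$

An old item has $\tau\le2\Delta$. By the conditioning, it always succeeds at the top scale. An item of radius 1 is old in the first round, so (4.5) bounds $\mathbb E[D_e]$ by $24m\ell$.

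An item of radius $t>1$ is new in one round, where $\tau\le2t$. It is old in the next round, whose parameter is $\Delta'=2^m\Delta$. It fails throughout the first of these rounds with probability at most $2\ell t/\Delta'$. Since (4.5) holds conditionally on the earlier rounds,

$$\mathbb E[D_e]\le24m\ell t+\frac{2\ell t}{\Delta'}\cdot24m\ell\Delta'\le72m\ell^2t.$$

Both $m$ and $\ell$ are $O(\log L)$. ∎

### 4.2. Approximation factor

The next lemma, a form of the method of [13], takes the place of Lemma 2.3.

LEMMA 4.2. *Let $c\in\mathbb Q_{>0}^E$. Suppose that, for every positive vector $p$, an oracle returns $\lambda\ge0$ with $\lambda\cdot p\le\gamma\,c\cdot p$. With $O(|E|\log(2|E|))$ calls, one can find a convex combination $\bar\lambda$ of returned vectors such that $\bar\lambda\le3\gamma c$.*

*Proof.* Start with $x_e=1$ for all $e$. In step $i$, call the oracle with $p_e=x_e/c_e$ and obtain $\lambda^i$. If $\lambda^i=0$, we are done. Otherwise let $\alpha_i=1/\max_e(\lambda_e^i/c_e)$, and multiply each $x_e$ by $1+\alpha_i\lambda_e^i/c_e$. The sum $\sum_ex_e$ grows by a factor of at most $1+\gamma\alpha_i$.

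Let $H=\sum_i\alpha_i$ and $h=\max_e\sum_i\alpha_i\lambda_e^i/c_e$. Since $1+y\ge2^y$ on $[0,1]$, we have $2^h\le|E|\exp(\gamma H)$. Each step adds 1 to one of the sums defining $h$. After $|E|(1+\lceil2\log_2|E|\rceil)$ steps, we therefore have $|E|\le2^{h/2}$, and so $h\le2\gamma H/\ln2\le3\gamma H$. Take $\bar\lambda=\sum_i\alpha_i\lambda^i/H$. ∎

THEOREM 4.3. *In expected polynomial time, one can compute an explicit distribution over functions*

$$\Phi^g(A)=\sum_{X\in\mathcal L}\sum_j\lambda_{X,j}\mathbf 1[g(A\cap X)<\mu_j],$$

*with $\mathcal L$ laminar and $\lambda_{X,j}\ge0$, such that for every nondecreasing $g$ and every $A$,*

$$\operatorname{cost}^g(A)\le\Phi^g(A)\ \text{ always},\qquad\mathbb E[\Phi^g(A)]\le O(\log^3L)\operatorname{cost}^g(A).$$

*In particular, for integer demands, (1.1) has a tree embedding with distortion $O((\log\log N)^3)$, where $N=\sum_jd_jr_j$.*

*Proof.* Let $E$ be the set of items, and write $t^+=\max\{1,2t\}$. For $e=(j,t)$, put $c_e=d_jt^+$ and $z_e(A)=\mathbf 1[\rho_j(A)>t]$. The number $\min\{\pi_j,\rho_j(A)\}$ is either 0 or at least 1, so a geometric sum gives

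$$c\cdot z(A)\le4\operatorname{cost}^g(A).\tag{4.6}$$

We build the oracle of Lemma 4.2. Given $p$, we form at most $L$ classes among the items of each radius $t$, in one of two ways.

- If $M\le L$, group the items by threshold, order each class by increasing $p_e$, and set $\bar p_e=p_e$.
- Otherwise, let $P$ be the largest $p_e$ at this radius. Round each $p_e$ up to the nearest number $\bar p_e$ of the form $P2^{-l}$ with $0\le l\le\lceil\log_2N\rceil$. Group the items by $\bar p_e$, and order each class by decreasing threshold.

In the second case $\bar p_e\le2p_e+P/N$. Since demands are at least 1, it follows that $\sum_jd_j\bar p_{(j,t)}\le3\sum_jd_jp_{(j,t)}$. Thus $c\cdot\bar p\le3\,c\cdot p$ in both cases. Now apply Lemma 4.1. In both cases the item $e'=(j',t)$ given to $e=(j,t)$ satisfies

$$\mu_{j'}\ge\mu_j,\qquad p_{e'}\le\bar p_e.\tag{4.7}$$

Let $D_e^+=D_{(j,t^+)}$ if $t^+<\pi_j$, and let $D_e^+=\pi_j$ otherwise. Then $\mathbb E[d_jD_e^+]\le\Gamma c_e$. Define

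$$\Phi^g(A)=\sum_{e=(j,t)}d_jD_e^+\,\mathbf 1[g(A\cap X_e)<\mu_j].$$

To see that this dominates (4.1), fix $j$ with $\pi_j>0$, and take its item $e$ of least radius with $g(A\cap X_e)\ge\mu_j$. Then $\rho_j(A)\le D_e$. If $e$ has radius zero, then $D_e=0$. Otherwise the preceding item of $j$ contributes $d_jD_e$. If no such $e$ exists, the last item of $j$ contributes $d_j\pi_j$.

Form $\lambda\in\mathbb R^E_{\ge0}$ by adding $d_jD_e^+$ to coordinate $e'$, for each item $e$. By (4.7) and $B(j',t)\subseteq X_e$, we have $\Phi^g(A)\le\lambda\cdot z(A)$. Also,

$$\mathbb E[\lambda\cdot p]\le\Gamma\,c\cdot\bar p\le3\Gamma\,c\cdot p.$$

Repeat the construction until $\lambda\cdot p\le6\Gamma\,c\cdot p$. Each trial succeeds with probability at least $1/2$. A trial only compares its random radii with polynomially many rational numbers. Its outcome can therefore be sampled in polynomial time within total variation distance $1/4$, without enlarging its support, and this suffices.

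Lemma 4.2 now gives a distribution over the accepted trials with mean $\bar\lambda\le18\Gamma c$. By (4.6), $\mathbb E[\Phi^g(A)]\le72\Gamma\operatorname{cost}^g(A)$. Nothing in the construction depends on $g$ or $A$. ∎

For UKFA, $f+\Phi^g$ has the form (3.2). For RKFA, with $g(A)=|A|$, the function $f(S)+\mathbb E_\Omega[\Phi^g(S\cap\Omega)]$ has the form (3.1). Solving the tree instances by Lemma 3.2 and arguing as in Corollary 2.5 gives the following.

COROLLARY 4.4. *Let the demands be integers and the downtimes arbitrary. The following ratios are attained in expected polynomial time, with no constraint violated.*

1. *For RKFA with requirements at most a fixed $R$, ratio $O(\log^3(R+1))$.*
2. *For UKFA with $M$ distinct targets and total demand $N$, ratio $O(\min\{\log^3(M+1),(\log\log N)^3\})$.*

### 4.3. A lower bound

The assumption of a common requirement cannot be dropped from Theorem 2.4.

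THEOREM 4.5. *There are instances on a line, with unequal requirements and integer demands, for which every tree embedding of (1.1) has distortion $\Omega(\log\log N)$.*

*Proof.* Let $h\ge2$. Place sites at $0,1,\dots,h$, each with $3^h$ candidates. For $1\le j\le h$, place city $j$ at point $j$, with $r_j=3^{h-j}$, $d_j=(6h)^j$, and $\pi_j=h$. The numbers $N_j=d_jr_j=3^h(2h)^j$ satisfy $h\sum_{l<j}N_l\le N_j$. Moreover, $N\le2(6h)^h$.

Let $A_{j,x}$ consist of $r_l$ facilities at every site $l>j$, together with $r_j$ further facilities at site $x$. Cities after $j$ pay nothing, and cities before $j$ pay at most $N_j$ in total. Since $\sum_{l>j}r_l\le r_j/2$, at least half of the connections of city $j$ go to $x$. Hence

$$\tfrac12N_j|x-j|\le\operatorname{cost}(A_{j,x})\le N_j(1+|x-j|).\tag{4.8}$$

Consider an embedding with distortion $\gamma$. We may assume that $\mathcal F\in\mathcal L$. Let $X_j$ be the smallest member of $\mathcal L$ containing the sites $j-1$ and $j$. For every site $x$ in $X_j$,

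$$\Phi(A_{j,x})\le\Phi(A_{j,j-1})+\Phi(A_{j,j}).$$

Indeed, the term of a set containing $x$ is no larger for $A_{j,x}$ than for $A_{j,j}$. A set missing $x$ must miss $j-1$ or $j$, and its term for $A_{j,x}$ then equals one of its two terms on the right.

Choose $x\in X_j$ farthest from $j$. By domination and (4.8), the left side is at least $N_j\operatorname{diam}(X_j)/4$. The right side has expectation at most $3\gamma N_j$. Thus $\mathbb E[\operatorname{diam}(X_j)]\le12\gamma$.

Now take any $t$ consecutive sets $X_j$. Consecutive sets intersect, so by laminarity a maximal one among them contains all the others. It has diameter at least $t$. Hence at least $\lfloor h/t\rfloor$ of the sets $X_1,\dots,X_h$ have diameter at least $t$, and

$$\sum_{j=1}^h\operatorname{diam}(X_j)\ge\sum_{t=1}^h\lfloor h/t\rfloor\ge\tfrac12h\ln h.$$

It follows that $\gamma\ge(\ln h)/24=\Omega(\log\log N)$. ∎

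## 5. Discussion

### 5.1. Link failures and correlated failures

Theorem 2.4 holds for every joint distribution of facility failures, but solving the tree problem needs an assumption such as independence. Arbitrary link downtimes, also mentioned in [21], must be excluded under a hard budget as well.

PROPOSITION 5.1. *Suppose that downtimes may depend on the link, or that $\Omega$ is given by an arbitrary list of scenarios. Then it is NP-hard to decide whether the optimum of (1.2) is zero, even with unit requirements and all distances zero.*

*Proof.* Given a set cover instance, create one facility of zero cost and weight for each set, and use unit penalties. For link downtimes, create one city per element. A link always works if the set contains the element, and never works otherwise. For scenarios, create one city, and one scenario per element in which exactly the sets containing that element work. In both cases the optimum is zero if and only if $k$ sets cover all elements. ∎

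### 5.2. Open problems

In the formulation of [21], a city pays the sum of its distances to a set of facilities that meets its target. Suppose that any $R$ facilities meet every target. The least such sum then lies between $\rho_j(S)$ and $R\rho_j(S)$, so our results for UKFA apply with an extra factor $R$. We do not know whether this factor can be removed under the bound $k$.

Theorem 4.5 limits embeddings, not algorithms, so UKFA with arbitrary targets may still have a constant ratio. It also remains open to solve (3.1) approximately in time polynomial in $R$, and to close the gap between the exponents in Theorems 4.3 and 4.5.
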